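\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\kerns}{\texttt{KeRNS}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Wass}{\mathbb{W}_1}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hr}{\widehat{r}}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\obs}{\widetilde{r}}
\newcommand{\bias}{\mathbf{bias}}
\newcommand{\gap}{\mathrm{gap}}

\title{A Short Regret Analysis of Kernel-Based\\ Non-Stationary Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
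\maketitle

\begin{abstract}
We give a short, self-contained proof of the dynamic regret bound of \citet{kerns} for \kerns, an algorithm for episodic reinforcement learning in changing Markov decision processes (MDPs) on a metric space. That bound is the minimum of two expressions, originally obtained by two separate analyses. We derive both from one recursion on a nonnegative function. The proof needs no covering of a class of value functions and no self-normalized concentration inequality. It applies to the same algorithm and kernels, and it removes a factor of the horizon from the two terms that measure the cost of non-stationarity.
\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent in a continuous and changing environment may never meet the same situation twice. It must learn from transitions observed at other places and at other times, and both kinds of borrowing bias its estimates. The algorithm \kerns{} of \citet{kerns} weights each past transition by a kernel in space and time, adds an exploration bonus, and plans in the resulting model. Their main theorem bounds its dynamic regret by the covering numbers of the space and the total variation of the MDP. In this work, we give a simpler proof of that theorem.

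\medskip\noindent\textbf{Related work}\quad
The original proof extends the analysis of \texttt{Kernel-UCBVI} \citep{kernelucbvi}, which builds on the tabular analysis of \citet{azar}. It goes through seventeen lemmas (Lemmas 2--16, 23 and 24 of the arXiv version, whose numbering we use). These introduce an averaged MDP, import self-normalized Hoeffding and Bernstein inequalities, make each uniform over a cover of the Lipschitz functions, and carry out two regret analyses. We know of no proof by a different route; we have not consulted the thesis of \citet{thesis}. Among recent works, \citet{long} improve the horizon dependence in stationary MDPs by changing the bonus, and \citet{wang} simplify the analysis of discounting in parametric models. Neither covers the setting considered here.

Our tools are known. Bounding transition probabilities one next state at a time, at the cost of a factor $1+1/H$ per step, comes from \citet{azar}. Partitions of a continuous state space are used by \citet{ortner} and \citet{sinclair}; here the partition appears only in the proof. Working with expectations over an episode follows \citet{dann}, and cutting time into blocks follows \citet{garivier}. Comparing a second-order term with the trivial regret bound is a common device \citep[see, e.g.,][]{zhang}. From \citet{kerns,kernelucbvi} we keep the estimates of the spatial and temporal bias, the net of query points, and optimism up to an additive shift. A related relaxation of optimism is central to \citet{lee}.

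\medskip\noindent\textbf{Contributions}\quad
Three observations make most of the original argument unnecessary.
\begin{enumerate}
\item Of the two regret bounds, the first follows in one line from the second. Only one analysis is needed.
\item Once shifted by the bias, the error of the value function is nonnegative. A one-sided bound on the estimated mass of each cell of the state space then controls it by linearity. This replaces both concentration results over function classes.
\item The shift can stay inside the recursion, where it telescopes. One two-sided inequality then gives both optimism and the regret bound, with no averaged MDP and with a single bias term for space and time. This also saves a factor $H$.
\end{enumerate}

\section{Setting}

\paragraph{Notation}
We write $[n]=\{1,\dots,n\}$ and $Pf(z)=\int f(y)\,P(\mathrm{d}y|z)$. State-action pairs are denoted by $z=(x,a)\in\cZ=\cX\times\cA$. As in \citet{kerns}, measurability and the attainment of maxima over actions are taken for granted.

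\paragraph{Non-stationary MDPs}
There are $K$ episodes of $H$ steps. The mean rewards $r_h^k$ and the transition kernels $P_h^k$ are unknown and fixed in advance. Episode $k$ starts from an arbitrary state $x_1^k$, which may depend on the past. At step $h$ the agent picks $a_h^k$, and we set $z_h^k=(x_h^k,a_h^k)$. Conditionally on the past, the reward $\obs_h^k\in[0,1]$ has mean $r_h^k(z_h^k)$ and the next state $x_{h+1}^k$ has law $P_h^k(\cdot|z_h^k)$. The optimal values in episode $k$ are given by $V^*_{k,H+1}=0$ and
\[
Q^*_{k,h}=r_h^k+P_h^kV^*_{k,h+1},\qquad V^*_{k,h}(x)=\max_a Q^*_{k,h}(x,a).
\]

\paragraph{Dynamic regret}
Let $\pi_k$ be the policy played in episode $k$, and let $V^{\pi_k}_{k,1}(x)$ be its expected total reward from $x$ in the MDP of that episode. The dynamic regret is
\[
\cR(K)=\sum_{k=1}^K\big(V^*_{k,1}(x_1^k)-V^{\pi_k}_{k,1}(x_1^k)\big)\le KH .
\]

\paragraph{Assumptions}
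The following hypotheses are those of \citet{kerns}.

\begin{assumption}\label{ass:metric}
The sets $\cZ$ and $\cX$ carry metrics $\rho$ and $\rho_\cX$ with $\rho((x,a),(x',a))\le\rho_\cX(x,x')$ for all $x,x',a$. The agent knows $\rho$.
\end{assumption}

\begin{assumption}\label{ass:model}
For all $k,h,z,z'$,
\[
|r_h^k(z)-r_h^k(z')|\le L_{\rm r}\,\rho(z,z'),\qquad
\Wass\big(P_h^k(\cdot|z),P_h^k(\cdot|z')\big)\le L_{\rm p}\,\rho(z,z'),
\]
where $\Wass(\mu,\nu)$ is the supremum of $\int f\,\mathrm{d}(\mu-\nu)$ over $1$-Lipschitz functions $f$ on $\cX$.
\end{assumption}

\begin{assumption}\label{ass:Q}
Every $Q^*_{k,h}$ is $L$-Lipschitz.
\end{assumption}

We take $L\ge1$, a convention discussed after Theorem~\ref{thm:main}.

\section{The \kerns{} Algorithm for Non-Stationary Environments}

\subsection{Kernel-Based Estimators}

The parameters are a bandwidth $\sigma>0$, a discount $\eta\in(0,1)$, a window $W\in\mathbb{N}$, a regularizer $\beta>0$ and a confidence level $\delta\in(0,1)$.

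\begin{assumption}[kernel]\label{ass:kernel}
The kernel $\Gamma:\mathbb{N}\times[0,\infty)\to[0,1]$ is non-increasing in its second argument. There are constants $C_1,C_2,C_3$ and a function $G\ge0$ with $G(4)>0$ such that
\[
\begin{array}{ll}
\text{(a)}\ \ \Gamma(t,u)\le C_1e^{-u^2/2},&
\text{(b)}\ \ |\Gamma(t,u)-\Gamma(t,u')|\le C_2|u-u'|,\\[3pt]
\text{(c)}\ \ \Gamma(t,u)\le C_3\eta^t\ \text{ for }t\ge W,\qquad&
\text{(d)}\ \ \Gamma(t,u)\ge G(u)\eta^t\ \text{ for }t<W.
\end{array}
\]
\end{assumption}

\begin{definition}[weights and empirical MDP]
For $s<k$, let $w_h^{k,s}(z)=\Gamma\big(k-s-1,\rho(z,z_h^s)/\sigma\big)$ and $\bC_h^k(z)=\beta+\sum_{s<k}w_h^{k,s}(z)$. The estimates used in episode $k$ are
\[
\hr_h^k(z)=\frac{1}{\bC_h^k(z)}\sum_{s<k}w_h^{k,s}(z)\,\obs_h^s,\qquad
\hP_h^kf(z)=\frac{1}{\bC_h^k(z)}\sum_{s<k}w_h^{k,s}(z)\,f(x_{h+1}^s).
\]
\end{definition}

Let $N$ and $M$ be the $\sigma$-covering numbers of $\cZ$ and $\cX$, and let $N_0$ be the $\sigma^2/(KH)$-covering number of $\cZ$. Put $\iota=\log(8KHMN_0/\delta)$. We write $A\lesssim B$ if $A\le cB$ for a deterministic $c$ that is polynomial in $\iota,\beta,1/\beta,L_{\rm r},L_{\rm p}$ and the kernel constants $C_1,C_2,C_3,1/G(4)$. These are the factors that the original analysis omits. In spaces of finite covering dimension, $\iota$ is at most linear in the dimensions and logarithmic in $K,H,1/\sigma,1/\delta$.

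\subsection{Algorithm}

Before episode $k$, \kerns{} sets $V_{H+1}^k=0$ and computes, for $h=H,\dots,1$,
\begin{align*}
\tQ_h^k&=\hr_h^k+\hP_h^kV_{h+1}^k+B_h^k,\\
Q_h^k(z)&=\min_{s<k}\big(\tQ_h^k(z_h^s)+L\rho(z,z_h^s)\big),\\
V_h^k(x)&=\min\big(H-h+1,\ \max_aQ_h^k(x,a)\big),
\end{align*}
where $\min\emptyset=+\infty$. It then plays actions $a_h^k$ that maximize $Q_h^k(x_h^k,\cdot)$. The bonus of \citet[Definition~5]{kerns} has the form
\[
B_h^k=H\sqrt{\frac{2\ell_k}{\bC_h^k}}+\sqrt{\frac{2\ell_k'}{\bC_h^k}}+\frac{\beta(H+1)}{\bC_h^k}+c_k\sigma,
\qquad \ell_k=\log\frac{8HN_0\sqrt{1+k/\beta}}{\delta},
\]
with $0\le\ell_k'\le\ell_k$ and $0\le c_k\lesssim L$. Since $\bC_h^k\ge\beta$, it satisfies
\begin{equation}\label{eq:bonus}
H\sqrt{\frac{2\ell_k}{\bC_h^k}}+\frac{\beta H}{\bC_h^k}\ \le\ B_h^k\ \lesssim\ \frac{H}{\sqrt{\bC_h^k}}+L\sigma ,
\end{equation}
and our proof applies to any bonus in this range.

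\subsection{Theoretical guarantees}

\begin{definition}[MDP variation]
Let $\Delta=\sum_{i=1}^K\sum_{h=1}^Hv_h^i$, where
\[
v_h^i=\sup_z|r_h^i(z)-r_h^{i+1}(z)|+L\sup_z\Wass\big(P_h^i(\cdot|z),P_h^{i+1}(\cdot|z)\big).
\]
\end{definition}

\begin{theorem}\label{thm:main}
Let $\lambda=\max(\log(1/\eta),1/K)$. Under Assumptions \ref{ass:metric}--\ref{ass:kernel}, with probability at least $1-\delta$, \kerns{} satisfies $\cR(K)\lesssim\min(\cR_1,\cR_2)+\bias$, where
\begin{align*}
\cR_1&=H^2K\sqrt{\lambda NM}+H^2NK\lambda,\\
\cR_2&=H^2K\sqrt{\lambda N}+H^3NMK\lambda,\\
\bias&=W\Delta+\frac{\eta^W}{1-\eta}KH^2+LKH\sigma .
\end{align*}
\end{theorem}

\noindent\textit{Proof.}\ The complete argument is in Appendices \ref{app:prelim}--\ref{app:regret}, and Section~\ref{sec:outline} summarizes it.

\medskip\noindent\textbf{Discussion}\quad
Theorem~1 of \citet{kerns} has the same $\cR_1$ and $\cR_2$, and the larger bias $HW\Delta+\frac{\eta^W}{1-\eta}KH^3+LKH\sigma$. It therefore follows from Theorem~\ref{thm:main}, as does any rate obtained from it by tuning $(\sigma,\eta,W)$.

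\medskip\noindent\textbf{Two conventions}\quad
The original statement writes $\log(1/\eta)$ for $\lambda$ and does not mention $L\ge1$. Both conventions are implicit in its proof. Theorems 3 and 4 there contain the integer $\lceil K/\lceil1/\log(1/\eta)\rceil\rceil$, which the main statement abbreviates to $K\log(1/\eta)$. The part $8C_2\sigma/\beta$ of the bonus is counted there as $\widetilde{O}(L\sigma)$.

Neither convention can be dropped, even in a finite stationary MDP. Without the first, the bound would tend to zero for fixed $K$ as $\sigma\to0$, $\eta\to1$ and $W\to\infty$ fast enough, although the first episode is played without data. Without the second, one could fix $\sigma$ so large that the bonus exceeds $H$ and stretch the metrics until $L\sigma$ is negligible. Each $V_h^k$ would then be constant, so the algorithm would ignore the transitions. For $L<1$, our proof holds with $\sigma$ in place of $L\sigma$.

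\section{Proof Outline}\label{sec:outline}

Let $\gamma=1+1/H$. We fix an episode and drop its index.

\paragraph{Bias}
A past sample was drawn at another point and from another MDP. On average over the weights, correcting for both costs at most a deterministic amount $\epsilon_h$ (Lemma~\ref{lem:bias}). Over all steps and episodes, these amounts add up to $\lesssim\bias$.

\paragraph{Concentration}
We need deviation bounds for only $M+1$ targets at each step: the reward plus $V^*_{h+1}$, and the indicators of $M$ cells of $\cX$ (Lemma~\ref{lem:good}). Nonnegative combinations of the latter give $\hP_hf\le\gamma P_hf+2H^2M\iota/\bC_h+\epsilon_h$ for all $2L$-Lipschitz $f$ with values in $[0,2H]$ (Lemma~\ref{lem:compare}).

\paragraph{Upper bound on the true value function}
The shifted error $f_h=V_h-V_h^*+\sum_{j\ge h}\epsilon_j$ is nonnegative (Lemma~\ref{lem:optimism}). So the last inequality applies to it, unless the shift exceeds $H$, in which case the bias already pays for the episode.

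\paragraph{Regret bounds}
Let $n_h$ count the recent visits to the cell of $z_h$. We show (Lemma~\ref{lem:episode}) that
\[
f_h(x_h)+\big(V_h^*(x_h)-Q_h^*(z_h)\big)-\gamma P_hf_{h+1}(z_h)\ \lesssim\ \frac{H}{\sqrt{n_h}}+\frac{H^2M}{n_h}+\epsilon_h .
\]
In expectation, the terms in $f$ telescope and the middle terms add up to the regret of the episode. A harmonic sum gives $\cR_2$, and comparison with the trivial bound $KH$ gives $\cR_1$.

\section{Conclusion}

Both regret bounds for \kerns{} follow from one recursion and elementary exponential moment bounds, with a temporal bias smaller by a factor $H$. We have not revisited the variant of the algorithm with representative states. We also leave open whether the covering number $M$ of the next states is necessary in the bound.

\begin{thebibliography}{99}

\bibitem[Azar et~al.(2017)]{azar}
M.~G. Azar, I.~Osband, and R.~Munos. Minimax regret bounds for reinforcement learning. In \emph{ICML}, 2017.

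\bibitem[Beygelzimer et~al.(2011)]{beygelzimer}
A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~E. Schapire. Contextual bandit algorithms with supervised learning guarantees. In \emph{AISTATS}, 2011.

\bibitem[Dann et~al.(2017)]{dann}
C.~Dann, T.~Lattimore, and E.~Brunskill. Unifying PAC and regret: Uniform PAC bounds for episodic reinforcement learning. In \emph{NeurIPS}, 2017.

\bibitem[Domingues(2022)]{thesis}
O.~D. Domingues. \emph{Exploration in Reinforcement Learning: Beyond Finite State-Spaces}. PhD thesis, Universit\'e de Lille, 2022.

\bibitem[Domingues et~al.(2021a)]{kerns}
O.~D. Domingues, P.~M\'enard, M.~Pirotta, E.~Kaufmann, and M.~Valko. A kernel-based approach to non-stationary reinforcement learning in metric spaces. In \emph{AISTATS}, PMLR 130:3538--3546, 2021. arXiv:2007.05078.

\bibitem[Domingues et~al.(2021b)]{kernelucbvi}
O.~D. Domingues, P.~M\'enard, M.~Pirotta, E.~Kaufmann, and M.~Valko. Kernel-based reinforcement learning: A finite-time analysis. In \emph{ICML}, 2021. arXiv:2004.05599.

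\bibitem[Freedman(1975)]{freedman}
D.~A. Freedman. On tail probabilities for martingales. \emph{Annals of Probability}, 3:100--118, 1975.

\bibitem[Garivier and Moulines(2011)]{garivier}
A.~Garivier and E.~Moulines. On upper-confidence bound policies for switching bandit problems. In \emph{ALT}, 2011.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Kakade and Langford(2002)]{kakade}
S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. In \emph{ICML}, 2002.

\bibitem[Lee and Oh(2025)]{lee}
H.~Lee and M.-h. Oh. Minimax optimal reinforcement learning with quasi-optimism. In \emph{ICLR}, 2025. arXiv:2503.00810.

\bibitem[Long et~al.(2026)]{long}
K.~Long, Y.~Li, and X.~Wu. Improved model-based reinforcement learning with smooth kernels. arXiv:2605.07218, 2026.

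\bibitem[Ortner and Ryabko(2012)]{ortner}
R.~Ortner and D.~Ryabko. Online regret bounds for undiscounted continuous reinforcement learning. In \emph{NeurIPS}, 2012.

\bibitem[Sinclair et~al.(2020)]{sinclair}
S.~R. Sinclair, T.~Wang, G.~Jain, S.~Banerjee, and C.~L. Yu. Adaptive discretization for model-based reinforcement learning. In \emph{NeurIPS}, 2020. arXiv:2007.00717.

\bibitem[Wang et~al.(2026)]{wang}
J.~Wang, P.~Zhao, and Z.-H. Zhou. Revisiting weighted strategy for non-stationary parametric bandits and MDPs. arXiv:2601.01069, 2026.

\bibitem[Zhang et~al.(2024)]{zhang}
Z.~Zhang, Y.~Chen, J.~D. Lee, and S.~S. Du. Settling the sample complexity of online reinforcement learning. In \emph{COLT}, 2024. arXiv:2307.13586.

\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

If $W\lambda<1$, then $\eta^W\ge1/e$, so $\bias\ge KH/e$ and the theorem is trivial. We therefore assume $W\ge1/\lambda$.

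Partition $\cZ$ into $N$ cells and $\cX$ into $M$ cells, all of diameter at most $2\sigma$. Let $\cZ_0$ be a $\sigma^2/(KH)$-net of $\cZ$ with $N_0$ points. Let $\cL$ be the set of $2L$-Lipschitz functions from $\cX$ to $[0,2H]$, and recall that $\gamma=1+1/H$. Maxima and minima preserve Lipschitz constants, so $V_h^k$ and $V^*_{k,h}$ are $L$-Lipschitz by Assumptions \ref{ass:metric} and~\ref{ass:Q}.

When $k$, $h$ and $z$ are fixed, we abbreviate
\[
w^s=w_h^{k,s}(z),\qquad \bC=\bC_h^k(z),\qquad z^s=z_h^s,\qquad y^s=x_{h+1}^s,
\]
and sums over $s$ range over $[k-1]$.

\section{Handling the bias}

Define the deterministic numbers
\[
b_h^k=\sum_{i=\max(1,k-W)}^{k-1}v_h^i+\frac{H\eta^W}{1-\eta}+L\sigma .
\]
Each $v_h^i$ occurs for at most $W$ values of $k$, so $\sum_{k,h}b_h^k\le\bias$.

\begin{lemma}[bias in space and time]\label{lem:bias}
Fix $k,h,z$. Let $g^s=r_h^s$ for all $s$, or let $g^s=P_h^sf$ for all $s$, where $f\in\cL$. Then
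\[
\frac1\bC\sum_sw^s\,|g^s(z^s)-g^k(z)|\lesssim b_h^k .
\]
\end{lemma}

\begin{proof}
Let $u_s=\rho(z,z^s)/\sigma$. By Assumption~\ref{ass:model},
\[
|g^s(z^s)-g^k(z)|\le(L_{\rm r}+2LL_{\rm p})\,\sigma u_s+|g^s(z)-g^k(z)| .
\]
For the first term, put $\bar u=\sqrt{2\log(eK)}$. The function $ue^{-u^2/2}$ decreases on $[1,\infty)$, so Assumption~\ref{ass:kernel}(a) gives $w^su_s\le C_1\bar u/K$ whenever $u_s>\bar u$. Hence $\frac1\bC\sum_sw^su_s\le\bar u(1+C_1/\beta)\lesssim1$.

If $s\ge k-W$, the second term is at most $2\sum_{i=s}^{k-1}v_h^i\le2b_h^k$. For the remaining $s$ it is at most $2H$, and their total weight is at most $C_3\eta^W/(1-\eta)$ by Assumption~\ref{ass:kernel}(c). We conclude using $\bC\ge\beta$.
\end{proof}

\section{Concentration}

The next lemma records standard forms of the inequalities of \citet{hoeffding} and \citet{freedman}; for the second, see also \citet{beygelzimer}.

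\begin{lemma}[exponential inequalities]\label{lem:exp}
Let $(X_s)$ be a finite sequence adapted to a filtration $(\cF_s)$, with $0\le X_s\le\omega_s\le1$ and $\omega_s$ measurable with respect to $\cF_{s-1}$. Let $\mu_s=\EE[X_s|\cF_{s-1}]$ and fix $\theta,\tau>0$. Suppose either that \emph{(i)} $\kappa_s=\omega_s/8$ for all $s$, or that \emph{(ii)} $\kappa_s=\mu_s$ for all $s$ and $\theta\le1$. Then, with probability at least $1-2e^{-\tau}$,
\[
\Big|\sum_s(X_s-\mu_s)\Big|\le\theta\sum_s\kappa_s+\frac\tau\theta .
\]
\end{lemma}

\begin{proof}
In both cases $\EE[e^{\pm\theta(X_s-\mu_s)}|\cF_{s-1}]\le e^{\theta^2\kappa_s}$. In case (i) this follows from Hoeffding's lemma: $\EE e^{\theta Y}\le e^{\theta^2\omega^2/8}$ if $Y$ is centered and lies in an interval of length $\omega$. In case (ii) it follows from $e^u\le1+u+u^2$ on $[-1,1]$, since the conditional variance of $X_s$ is at most $\mu_s$. Thus $\exp\sum_s\big(\pm\theta(X_s-\mu_s)-\theta^2\kappa_s\big)$ has mean at most one, and Markov's inequality gives the claim.
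\end{proof}

For fixed $k$ and $h$, let
\[
q^s=r_h^s+P_h^sV^*_{k,h+1},\qquad \xi^s=\obs_h^s+V^*_{k,h+1}(y^s)-q^s(z^s).
\]
Then $q^k=Q^*_{k,h}$ and $|\xi^s|\le H$. Call episode $k$ \emph{good} if, for every $h\in[H]$, every $z\in\cZ_0$ and every cell $D$ of $\cX$,
\begin{align}
\Big|\sum_sw^s\xi^s\Big|&\le H\sqrt{2\ell_k\bC},\label{eq:G1}\\
\sum_sw^s\big(\mathbf{1}_D(y^s)-\gamma P_h^s(D|z^s)\big)&\le H\iota .\label{eq:G2}
\end{align}
Whether an episode is good is determined before it starts.

\begin{lemma}[good episodes]\label{lem:good}
Episode $k$ fails to be good with probability at most $(1+\beta^2)\delta/k$.
\end{lemma}

\begin{proof}
Fix $h$ and $z\in\cZ_0$. Let $\cF_{s-1}$ be the history up to and including the choice of $z^s$, which determines $w^s$. We take $\omega_s=w^s$.

For \eqref{eq:G2}, use Lemma~\ref{lem:exp}(ii) with $X_s=w^s\mathbf{1}_D(y^s)$, $\theta=1/H$ and $\tau=\iota$. The failure probabilities, summed over $h,z,D$, are at most $2HN_0Me^{-\iota}\le\delta/k$.

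For \eqref{eq:G1}, use Lemma~\ref{lem:exp}(i) with $X_s=w^s\big(\obs_h^s+V^*_{k,h+1}(y^s)\big)/H$, $\tau=4\ell_k-2$, and each of the values $\theta=\sqrt{8\tau/n}$, $n\in[k]$. The failure probabilities, summed over $h,z,n$, are at most
\[
2e^2kHN_0\,e^{-4\ell_k}\le\frac{\delta k}{(1+k/\beta)^2}\le\frac{\beta^2\delta}{k}.
\]
Suppose that none of these inequalities fails, and let $m=\sum_sw^s\le\bC$. If $m\le2\ell_k$, then $|\sum_sw^s\xi^s|\le Hm\le H\sqrt{2\ell_km}$. Otherwise $n=\lceil m\rceil\le(1+\frac1{2\ell_k})m$, and the inequality for this $n$ gives $|\sum_sw^s\xi^s|\le H\sqrt{\tau n/2}\le H\sqrt{2\ell_km}$.
\end{proof}

\begin{lemma}[empirical and true MDP]\label{lem:compare}
There is a deterministic $c\lesssim1$ with the following property. If episode $k$ is good and $\epsilon_h=c\,b_h^k$, then for all $h\in[H]$ and $f\in\cL$, everywhere on $\cZ$,
\begin{align}
\big|\hr_h^k+\hP_h^kV^*_{k,h+1}-Q^*_{k,h}\big|&\le B_h^k+\epsilon_h,\label{eq:A}\\
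\hP_h^kf&\le\gamma P_h^kf+2H^2M\iota/\bC_h^k+\epsilon_h .\label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
Let $\bar f$ be equal to $\sup_Df$ on each cell $D$, so that $f\le\bar f\le f+4L\sigma$. Multiplying \eqref{eq:G2} by $\sup_Df\in[0,2H]$ and summing over the cells gives, for $z\in\cZ_0$,
\begin{equation}\label{eq:G3}
\sum_sw^s\big(\bar f(y^s)-\gamma P_h^s\bar f(z^s)\big)\le2H^2M\iota .
\end{equation}
Now let $z$ be arbitrary. By Assumption~\ref{ass:kernel}(b), moving $z$ to the nearest point of $\cZ_0$ changes the vector $(w^s)_s$ by at most $C_2\sigma/H$ in $\ell^1$ norm. This changes the left sides of \eqref{eq:G1} and \eqref{eq:G3} by at most $4C_2\sigma$, and the right side of \eqref{eq:G1} by at most $C_2\sigma\sqrt{\ell_k/(2\beta)}$. So both inequalities hold at $z$ up to an error $\lesssim\sigma$, which remains $\lesssim\sigma\le b_h^k$ after division by $\bC\ge\beta$.

To obtain \eqref{eq:A}, write the quantity inside the absolute value as
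\[
\frac1\bC\sum_sw^s\xi^s-\frac\beta\bC\,q^k(z)+\frac1\bC\sum_sw^s\big(q^s(z^s)-q^k(z)\big).
\]
By \eqref{eq:G1} and \eqref{eq:bonus}, the first two terms contribute at most $B_h^k(z)$, up to the error above. Lemma~\ref{lem:bias} bounds the third.

To obtain \eqref{eq:B}, divide \eqref{eq:G3} by $\bC$, use $f\le\bar f$ and
\[
P_h^s\bar f(z^s)\le P_h^kf(z)+|P_h^sf(z^s)-P_h^kf(z)|+4L\sigma ,
\]
and apply Lemma~\ref{lem:bias}, noting that $\sum_sw^s\le\bC$ and $P_h^kf\ge0$.
\end{proof}

\section{Upper bound on the true value function}

Fix a good episode $k$ and drop its index. For $h\in[H+1]$, define the shift and the shifted error by
\[
S_h=\sum_{j=h}^H\epsilon_j,\qquad f_h=V_h-V_h^*+S_h .
\]
Since $\hP_h$ has total mass $1-\beta/\bC_h$, the definition of $\tQ_h$ gives
\[
\tQ_h-Q_h^*+S_h=\hP_hf_{h+1}+\big(\hr_h+\hP_hV^*_{h+1}-Q_h^*\big)+B_h+\epsilon_h+\beta S_{h+1}/\bC_h .
\]
By \eqref{eq:A}, it follows that everywhere on $\cZ$,
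\begin{equation}\label{eq:sandwich}
\hP_hf_{h+1}\ \le\ \tQ_h-Q_h^*+S_h\ \le\ \hP_hf_{h+1}+2B_h+2\epsilon_h+\beta S_{h+1}/\bC_h .
\end{equation}

\begin{lemma}[shifted optimism]\label{lem:optimism}
In a good episode, $f_h\ge0$ for all $h$.
\end{lemma}

\begin{proof}
We have $f_{H+1}=0$. If $f_{h+1}\ge0$, then $\tQ_h+S_h\ge Q_h^*$ by the left half of \eqref{eq:sandwich}. Since $Q_h^*$ is $L$-Lipschitz, $\tQ_h(z_h^s)+L\rho(z,z_h^s)+S_h\ge Q_h^*(z)$ for all $s<k$ and all $z$. That is, $Q_h+S_h\ge Q_h^*$. Maximizing over actions and using $V_h^*\le H-h+1$ gives $f_h\ge0$.
\end{proof}

\section{Regret bounds}\label{app:regret}

Cut $[K]$ into consecutive blocks of $\lceil1/\lambda\rceil$ episodes, the last possibly shorter. There are at most $K\lambda+1\le2K\lambda$ blocks. Let $n_h^k\ge1$ be the number of episodes $s\le k$ in the block of $k$ for which $z_h^s$ lies in the cell of $z_h^k$. Let $\EE_k$ denote expectation given the first $k-1$ episodes and $x_1^k$.

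\subsection{Regret of one episode}

\begin{lemma}\label{lem:episode}
If episode $k$ is good, then
\[
V^*_{k,1}(x_1^k)-V^{\pi_k}_{k,1}(x_1^k)\lesssim\sum_{h=1}^H\EE_k[\psi_h^k],
\qquad\text{where}\quad
\psi_h^k=\frac{H}{\sqrt{n_h^k}}+\frac{H^2M}{n_h^k}+b_h^k .
\]
\end{lemma}

\begin{proof}
We again drop the index $k$. If $S_1>H$, the regret of the episode is at most $H<c\sum_hb_h$ and we are done. So assume $S_1\le H$. By Lemma~\ref{lem:optimism}, every $f_h$ then belongs to $\cL$.

Let $\gap_h=V_h^*(x_h)-Q_h^*(z_h)\ge0$. We claim that
\begin{equation}\label{eq:rec}
f_h(x_h)+\gap_h\le\gamma P_hf_{h+1}(z_h)+c'\psi_h
\end{equation}
for a deterministic $c'\lesssim1$. The left side equals $V_h(x_h)-Q_h^*(z_h)+S_h\le2H$, which settles the case $n_h=1$.

If $n_h\ge2$, the cell of $z_h$ was visited at step $h$ in $n_h-1$ earlier episodes $s$ of the block. Let $z$ be one of these visits. Each of them lies within $2\sigma$ of $z$ and has age $t=k-s-1<1/\lambda\le W$. By monotonicity and Assumption~\ref{ass:kernel}(d), its weight at $z$ is at least $G(4)\eta^t\ge G(4)/e$. Hence $1/\bC_h(z)\lesssim1/n_h$.

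The action is greedy, so $V_h(x_h)\le Q_h(z_h)\le\tQ_h(z)+2L\sigma$. Also $Q_h^*(z_h)\ge Q_h^*(z)-2L\sigma$. Using the right half of \eqref{eq:sandwich} and then \eqref{eq:B}, we get
\begin{align*}
f_h(x_h)+\gap_h&\le\tQ_h(z)-Q_h^*(z)+S_h+4L\sigma\\
&\le\gamma P_hf_{h+1}(z)+2B_h(z)+\frac{2H^2M\iota+\beta H}{\bC_h(z)}+3\epsilon_h+4L\sigma .
\end{align*}
By Assumption~\ref{ass:model}, $P_hf_{h+1}(z)\le P_hf_{h+1}(z_h)+4L_{\rm p}L\sigma$. Together with the upper bound in \eqref{eq:bonus}, this proves \eqref{eq:rec}.

The functions $f_h$ are fixed before the episode, so $\EE_k[P_hf_{h+1}(z_h)]=\EE_k[f_{h+1}(x_{h+1})]$. Multiply \eqref{eq:rec} by $\gamma^{h-1}\in[1,e]$, take expectations and sum over $h$. The terms in $f$ telescope, leaving
\[
f_1(x_1)+\sum_h\EE_k[\gap_h]\le e\,c'\sum_h\EE_k[\psi_h].
\]
Finally, $f_1(x_1)\ge0$ and
\[
\sum_h\EE_k[\gap_h]=\sum_h\EE_k\big[V_h^*(x_h)-V^*_{h+1}(x_{h+1})-r_h(z_h)\big]=V_1^*(x_1)-V_1^{\pi}(x_1),
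\]
which is the performance difference identity \citep{kakade}.
\end{proof}

\subsection{Final regret bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:good} and Markov's inequality, with probability at least $1-\delta/2$, all but at most $2(1+\beta^2)\log(eK)$ episodes are good. The exceptions contribute $\lesssim H$ to the regret.

Let $X_k=\frac1H\sum_h1/n_h^k\in[0,1]$. For a given step, block and cell, the successive visits have $n_h^k=1,2,3,\dots$, so $\sum_kX_k\le2NK\lambda\log(eK)$. Apply Lemma~\ref{lem:exp}(ii) with $\omega_k=1$, $\theta=1/2$ and $\tau=\log(4/\delta)$. With probability at least $1-\delta/2$,
\[
T:=\sum_k\EE_k[X_k]\le2\sum_kX_k+4\log(4/\delta)\lesssim NK\lambda .
\]

\emph{The bound $\cR_2$.} We have $\sum_{k,h}\EE_k[1/n_h^k]=HT$, and so $\sum_{k,h}\EE_k[(n_h^k)^{-1/2}]\le H\sqrt{KT}$ by the Cauchy--Schwarz inequality. On the two events above, Lemma~\ref{lem:episode} yields
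\[
\cR(K)\lesssim H+H^2\sqrt{KT}+H^3MT+\sum_{k,h}b_h^k\lesssim H^2K\sqrt{\lambda N}+H^3NMK\lambda+\bias .
\]

\emph{The bound $\cR_1$.} Since also $\cR(K)\le KH$, the term $H^3NMK\lambda$ in the last display can be replaced by
\[
\min\big(KH,\ H^3NMK\lambda\big)\le\sqrt{KH\cdot H^3NMK\lambda}=H^2K\sqrt{\lambda NM}.
\]
As $M\ge1$, this gives $\cR(K)\lesssim H^2K\sqrt{\lambda NM}+\bias\le\cR_1+\bias$ on the same events.
\end{proof}

\end{document}
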